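# The Partial Constraint Satisfaction Problem: Robust Rounding for Valued Languages of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study partial constraint satisfaction problems in which each constraint forbids some combinations of values and charges bounded costs for the others. Fix a finite language of such constraints that satisfies the bounded width condition. We prove that a solution of the basic semidefinite relaxation with weight at most $\varepsilon$ on forbidden combinations can be rounded to an assignment whose violated weight and additional cost both tend to zero with $\varepsilon$, uniformly in the size of the instance. This gives a polynomial-time algorithm that competes with the cheapest almost feasible assignment. Unless P = NP, no other finite language has such an algorithm. The Barto–Kozik characterization of robust satisfiability thus extends from decision to optimization. The result is qualitative: we obtain no rate of convergence.

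## 1 Partial constraint satisfaction with preferences

Let $D$ be a domain with $d$ elements and let $r\ge1$. A *penalty function* is a map $f:D^r\to[0,1]\cup\{\infty\}$. Tuples of value $\infty$ are *forbidden*, and $f^\circ$ denotes $f$ with $\infty$ replaced by $0$. A function may ignore some arguments, so vertex penalties are included. A *language* $\Gamma$ is a finite set of penalty functions whose finite values are rational.

An *instance* has a finite set $V$ of vertices and a finite set of constraints. Constraint $t$ has a scope $(v_1,\dots,v_r)$, with repetitions allowed, a penalty function $f_t$, and a rational weight $\mu_t>0$. The weights sum to one. The instance is *over* $\Gamma$ if each $f_t$ has the form $\lambda f$ with $f\in\Gamma$ and rational $\lambda\in[0,1]$, where $0\cdot\infty=\infty$. For an assignment $\sigma:V\to D$, let $\sigma_t$ be its tuple on the scope of $t$, and put

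$$
\operatorname{viol}(\sigma)=\sum_{t:\,f_t(\sigma_t)=\infty}\mu_t,
\qquad
\operatorname{cost}(\sigma)=\sum_t\mu_t f_t^\circ(\sigma_t).
$$

For $r=2$, minimizing $\operatorname{cost}+K\cdot\operatorname{viol}$ is the partial constraint satisfaction problem of Koster, van Hoesel and Kolen [8]. In their frequency assignment application, the two terms correspond to preferences and interference. They sought relaxations that remain accurate when some interference must be accepted. We determine the languages for which this is possible when the violated weight is small.

A *robust algorithm* for $\Gamma$ receives an instance over $\Gamma$ and a rational $\varepsilon\in[0,1]$. It returns in polynomial time an assignment $\sigma^*$ such that, for every $\sigma$ with $\operatorname{viol}(\sigma)\le\varepsilon$,

$$
\operatorname{viol}(\sigma^*)\le h(\varepsilon),\qquad
\operatorname{cost}(\sigma^*)\le\operatorname{cost}(\sigma)+h(\varepsilon). \tag{1}
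$$

The function $h$ depends only on $\Gamma$ and satisfies $\lim_{\varepsilon\to0}h(\varepsilon)=h(0)=0$.

We prove that every language satisfying the bounded width condition, defined in Section 2, has a robust algorithm. If P $\ne$ NP, no other language has one. In particular, when arbitrary vertex penalties are allowed, as in [8], every language is either NP-hard to optimize exactly or has a robust algorithm.

Two special cases were known. With all costs zero, the characterization was conjectured by Guruswami and Zhou [6]. Barto and Kozik [1] gave the algorithm, with an explicit rate, and Dalmau and Krokhin [5] proved hardness. Later work improves rates and treats promise problems, still without costs [2, 4]. For $\varepsilon=0$, Thapper and Živný [15] proved that the same condition characterizes exact solvability by a fixed Sherali–Adams level. The classification of exact optimization [7] and the approximation of minimum cost problems [10] also require all hard constraints to be satisfied.

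These two cases do not combine directly. The proof in [15] uses linear programming duality to reduce optimization to a decision problem, and an almost satisfying assignment of that problem may be expensive. Consider a long path of Boolean equality constraints of total weight $1/2$. Spread the other half of the weight evenly over vertex penalties that prefer $0$ on the left half and $1$ on the right half. Both feasible assignments are optimal, with cost $1/4$. Breaking a single edge can give cost $0$, but it can also give cost $1/2$.

We therefore round by steps that do not increase the expected cost. One step iterates random polymorphisms, following the correlation decay idea of Brown-Cohen and Raghavendra [3]. The other conditions on a class of a maximal congruence. Shrinking domains along such congruences, and turning vectors into discrete consistency information, are ideas of Barto and Kozik [1]. The main new point is that this information can be carried through both steps, independently of the size of the instance.

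Section 2 defines the relaxation and states the results quoted from [15]. Section 3 describes the distributions that are stationary under polymorphisms. The rounding theorem is proved in Section 4 and the classification in Section 5. Section 6 discusses limitations.

## 2 Formulation, Relaxation and Fractional Polymorphisms

The inequalities of [8] are obtained by splitting each domain into two parts. For a distribution $x$ on $D^r$, positions $i,j$ and sets $A,B\subseteq D$, define

$$
\delta_x(i,A;j,B)=x\{a:\text{exactly one of }a_i\in A,\ a_j\in B\text{ holds}\}.
$$

A cycle inequality of [8] says that $\delta$ on one edge of a cycle is at most its sum over the other edges. This is too weak for our purpose. For two-colouring a graph of girth $k$, the cycle inequalities allow weight $1/k$ on forbidden pairs. Yet there are graphs of arbitrarily large girth in which every colouring violates almost half of the edges; see Poljak and Tuza [12].

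We keep all the splits, as Sontag and Jaakkola [14] do, and ask that $\delta$ be a squared Euclidean distance. A *point* $z$ of an instance consists of

- a distribution $y_v$ on $D$ for each vertex $v$;
- a distribution $x_t$ on $D^r$ for each constraint $t$;
- a vector $\xi(v,A)$ of norm at most $2$ for each $v\in V$ and $A\subseteq D$, all in one Euclidean space.

We write $x(f^\circ)$ for the expectation of $f^\circ$ under $x$. The *cost* and *error* of $z$ are

$$
\begin{aligned}
\operatorname{cost}(z)&=\sum_t\mu_t\,x_t(f_t^\circ),\\
\operatorname{err}(z)&=\sum_t\mu_t\Big(x_t\{f_t=\infty\}+\max_i\|\operatorname{pr}_ix_t-y_{v_i}\|_1\\
&\qquad\qquad+\max_{i,A,j,B}\big|\,\|\xi(v_i,A)-\xi(v_j,B)\|^2-\delta_{x_t}(i,A;j,B)\big|\Big).
\end{aligned}
$$

The last maximum includes $i=j$. Both quantities are convex in $x$, $y$ and the Gram matrix of the vectors.

An assignment $\sigma$ gives a point of cost $\operatorname{cost}(\sigma)$ and error $\operatorname{viol}(\sigma)$: take point masses, and let $\xi(v,A)\in\mathbb R$ be the indicator of $\sigma(v)\in A$. The basic semidefinite relaxation has consistent marginals and vectors $u(v,a)$ whose inner products are the pair marginals of the $x_t$. Setting $\xi(v,A)=\sum_{a\in A}u(v,a)$ turns each of its solutions into a point whose error is its weight on forbidden tuples.

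An operation $g:D^m\to D$ acts coordinatewise on tuples. It is *idempotent* if $g(a,\dots,a)=a$ for all $a$. We call it a *weak near-unanimity operation* (WNU) if, for all $a,b$,

$$
g(b,a,\dots,a)=g(a,b,a,\dots,a)=\dots=g(a,\dots,a,b). \tag{2}
$$

Idempotence is not part of this definition.

A distribution $\omega$ on $m$-ary operations is a *fractional polymorphism* of $f$ if

$$
\mathbb E_{g\sim\omega}\,f(g(a^1,\dots,a^m))\le\frac1m\sum_{k=1}^m f(a^k) \tag{3}
$$

whenever no $a^k$ is forbidden. In particular, the operations in its support preserve the set of allowed tuples. Let $\operatorname{supp}(\Gamma)$ be the union of the supports of the common fractional polymorphisms of the functions in $\Gamma$. The language satisfies the *bounded width condition* if $\operatorname{supp}(\Gamma)$ contains a WNU of every arity $m\ge3$.

**Theorem 2.1 (Thapper and Živný [15])** *Let $\Gamma$ be a language.*

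*(a) Suppose that $\Gamma$ satisfies the bounded width condition. Then there are $D'\subseteq D$ and a unary fractional polymorphism of $\Gamma$ whose operations all map into $D'$, with the following property. For every $m\ge3$, the restriction of $\Gamma$ to $D'$ has an $m$-ary fractional polymorphism whose support consists of idempotent operations and contains a WNU.*

*(b) Under the same condition, a cheapest assignment with no violation can be found in polynomial time, if one exists.*

*(c) An operation outside $\operatorname{supp}(\Gamma)$ fails to preserve either the allowed tuples of some $f\in\Gamma$ or the set of cheapest violation-free assignments of some instance over $\Gamma$.*

*(d) If $\Gamma$ contains all $\{0,1\}$-valued vertex penalties, then either exact optimization over $\Gamma$ is NP-hard or $\Gamma$ satisfies the bounded width condition.*

In [15], part (a) is Lemma 3.7 together with its proof, part (b) is Theorem 3.3 with Section 3.6, part (c) is Lemma 2.9, and part (d) is in Section 3.4.

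## 3 Stationary distributions

From here through Theorem 4.1 we fix a distribution $\omega$ on idempotent operations of arity $m$. We assume that $m\ge3$ is a multiple of $(d^r)!$ and that the support of $\omega$ contains a WNU $w$.

A subset of $D$ or $D^r$ is *closed* if every operation in the support of $\omega$ preserves it. A *congruence* of a closed set is an equivalence relation preserved by these operations. Its classes are closed, by idempotence. A congruence is *maximal* if it is maximal among those with at least two classes. We identify partitions with equivalence relations and write $\wedge$ for intersection and $\vee$ for the finest common coarsening. Meets and joins of congruences are congruences.

For an operation $g$ and a distribution $x$, let $g(x)$ be the distribution of $g$ applied to independent samples from $x$. The *star product* $g*g'$ applies $g'$ to disjoint groups of arguments and then applies $g$ to the results. Thus $(g*g')(x)=g(g'(x))$.

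We begin with a form of the tensorization of maximal correlation, due to Witsenhausen [16]. For a partition $\alpha$ of the support of $x$, let $E_\alpha$ be the conditional expectation in $L^2(x)$ given the block of $\alpha$. We use the same symbol for its tensor power on $L^2(x^M)$. For two partitions, let

$$
\rho_x(\alpha,\beta)=\|E_\alpha E_\beta-E_{\alpha\vee\beta}\|,
$$

the operator norm being taken on $L^2(x)$. Decompose $L^2(x^M)=H_0\oplus\dots\oplus H_M$, where $H_k$ is spanned by the tensor products with $k$ factors in the kernel of $E_{\alpha\vee\beta}$ and the other factors in its range.

**Lemma 3.1** *The number $\rho=\rho_x(\alpha,\beta)$ is less than one. For every $M$, the operator $E_\alpha E_\beta$ preserves each $H_k$ and has norm at most $\rho^k$ on it. For every $F\in L^2(x^M)$,*

$$
(1-\rho)\|F-E_{\alpha\vee\beta}F\|\le\|F-E_\alpha F\|+\|F-E_\beta F\|. \tag{4}
$$

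**Proof.** On $L^2(x)$, the operator $E_\alpha E_\beta$ is the identity on the range of $E_{\alpha\vee\beta}$ and preserves its kernel. A function whose norm it preserves is fixed by both projections, and is therefore constant on the blocks of $\alpha\vee\beta$. The dimension is finite, so $\rho<1$. Taking tensor products gives the second assertion.

To prove (4), subtract $E_{\alpha\vee\beta}F$ from $F$, which changes neither side. Then

$$
(1-\rho)\|F\|\le\|F-E_\alpha E_\beta F\|\le\|F-E_\alpha F\|+\|F-E_\beta F\|. \qquad ∎
$$

We call a distribution $x$ on $D^r$ *settled* if its support $R$ is closed and the following two conditions hold.

**(S1)** There is a star product $g^*$ of operations in the support of $\omega$ such that, after any one argument is fixed to any element of $R$, the other arguments can be chosen in $R$ to give any prescribed value in $R$.

**(S2)** If $\theta$ is a maximal congruence of $R$ and $\alpha\not\subseteq\theta$ is a congruence of $R$, then the $\theta$-class and the $\alpha$-class of a sample from $x$ are independent.

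**Lemma 3.2** *Let $\pi$ be a finite stationary measure of the Markov chain $x\mapsto g(x)$, $g\sim\omega$. Then $\pi$-almost every $x$ is settled.*

**Proof.** We use the following consequence of stationarity three times. If a bounded measurable function of $x$ cannot decrease in a step, then for almost every $x$ it is unchanged by every $g$ in the support of $\omega$.

By idempotence, the support of $g(x)$ contains that of $x$. The support is therefore almost surely closed. For a closed set $R$, the distributions with support exactly $R$ form an invariant set of the chain. We may thus restrict $\pi$ to one such set and assume that the restriction is nonzero.

*Condition (S1).* For $T\subseteq R$, let $g_i[T]$ be the set of values of $g$ with argument $i$ in $T$ and all other arguments in $R$. It contains $T$. We claim that for every nonempty proper $T\subset R$, some $g$ in the support of $\omega$ has $g_i[T]\ne T$ for all $i$. (A set for which this fails is a cube term blocker in the sense of [11].)

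Suppose that the claim fails for $T$. Then $x(T)$ cannot decrease in a step, so it is almost surely unchanged by $w$. Choose $i$ with $w_i[T]=T$. Since $x$ has full support on $R$, the value of $w$ lies in $T$ exactly when argument $i$ does. Taking $b\in T$ and $a\in R\setminus T$ contradicts (2).

Let $g^*$ be the star product of a list of all operations in the support of $\omega$, with the list repeated $|R|$ times. Fix one argument and follow the path from it to the root of the resulting tree. By idempotence, the subtrees off this path can be given any values in $R$. The set of obtainable values never shrinks along the path. By the claim, it grows in each repetition of the list until it equals $R$. This proves (S1).

*Condition (S2).* Here $\alpha\vee\theta$ has a single class. Hence $\rho_x=\rho_x(\theta,\alpha)$ is the largest correlation between a function of the $\theta$-class and a function of the $\alpha$-class. We must show that it vanishes.

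If $\rho_{g(x)}>0$, choose such functions $\varphi,\psi$ attaining it, with mean zero and norm one under $g(x)$. The functions $F=\varphi\circ g$ and $G=\psi\circ g$ have mean zero and norm one in $L^2(x^m)$. Because $\theta$ and $\alpha$ are congruences, $E_\theta F=F$ and $E_\alpha G=G$. Writing $F_k,G_k$ for the components in $H_k$, we obtain

$$
\rho_{g(x)}=\langle F,E_\theta E_\alpha G\rangle\le\sum_{k\ge1}\rho_x^k\,\|F_k\|\,\|G_k\|\le\rho_x. \tag{5}
$$

It follows that $\rho_{w(x)}=\rho_x$ almost surely.

Suppose that this value is positive. Since it is less than one, equality in (5) forces $F\in H_1$. Thus $\varphi(w(a^1,\dots,a^m))=\sum_i\varphi_i(a^i)$ on $R^m$, for some functions $\varphi_i$. Choose $a,b\in R$ with $\varphi(a)\ne\varphi(b)$. By (2), the difference $\varphi_i(b)-\varphi_i(a)$ does not depend on $i$. By idempotence it is not zero. So $\varphi\circ w$ takes $m+1$ different values on $\{a,b\}^m$, whereas $\varphi$ takes at most $d^r\le m$ values. This contradiction proves (S2). ∎

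**Lemma 3.3** *Let $x$ be settled, with support $R$, and let $\theta$ be a maximal congruence of $R$. Then all congruences $\alpha,\beta$ of $R$ satisfy*

$$
(\alpha\vee\beta)\wedge\theta=(\alpha\wedge\theta)\vee(\beta\wedge\theta).
$$

**Proof.** Denote the right side by $\zeta$. It is contained in the left side. If $\alpha,\beta\subseteq\theta$, the two sides are equal, so assume $\alpha\not\subseteq\theta$. By (S2), every $\alpha$-class meets every $\theta$-class.

For a $\theta$-class $s$ and $\alpha$-classes $X,X'$, write $X\approx_sX'$ if $X\cap s$ and $X'\cap s$ lie in the same $\zeta$-class. This is an equivalence relation. The set of triples $(s,X,X')$ with $X\approx_sX'$ is a homomorphic image of $\zeta$, so the operations preserve it.

We first show that $\approx_s$ does not depend on $s$. Suppose $X\approx_{s'}X'$, and let $s$ be any $\theta$-class. Given an argument position $i$ of $g^*$, use (S1) to choose $\theta$-classes $s_j$ with $s_i=s'$ and $g^*(s_1,s_2,\dots)=s$. Apply $g^*$ to the triples

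$$
(s_j,X',X')\quad(j<i),\qquad(s',X,X'),\qquad(s_j,X,X)\quad(j>i).
$$

This shows that changing argument $i$ of $g^*(X',\dots,X',X,\dots,X)$ from $X$ to $X'$ preserves the $\approx_s$-class of its value. Changing all the arguments in turn gives $X\approx_sX'$.

The common relation $\approx$ is a congruence of $R/\alpha$. Let $Q$ be its quotient, and let $a\mapsto[a]$ be the resulting homomorphism from $R$ to $Q$. Every $\theta$-class maps onto $Q$, and

$$
(a,b)\in\zeta\iff(a,b)\in\theta\ \text{ and }\ [a]=[b]. \tag{6}
$$

It remains to prove that $[\,\cdot\,]$ is constant on $\beta$-classes. It is then constant on $(\alpha\vee\beta)$-classes, and (6) gives the lemma. If $\beta\subseteq\theta$, this follows from $\beta\subseteq\zeta$.

Otherwise, the same construction for $\beta$ gives a homomorphism $a\mapsto[a]'$ onto a quotient $Q'$. It is constant on $\beta$-classes and also satisfies (6). For each $\theta$-class $s$ there is therefore a bijection $\Lambda_s:Q'\to Q$ with $\Lambda_s([a]')=[a]$ for $a\in s$. These bijections satisfy

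$$
\Lambda_{w(s_1,\dots,s_m)}\big(w(c_1,\dots,c_m)\big)=w(\Lambda_{s_1}c_1,\dots,\Lambda_{s_m}c_m). \tag{7}
$$

Fix $s,s'$, put $s''=w(s',s,\dots,s)$, and consider the permutations $U=\Lambda_{s'}\Lambda_s^{-1}$ and $W=\Lambda_{s''}\Lambda_s^{-1}$ of $Q$. By (7) and idempotence, $\Lambda_s$ commutes with $w$. Hence (2) and (7) give

$$
w(e_1,\dots,Ue_i,\dots,e_m)=W\big(w(e_1,\dots,e_m)\big)
$$

for every $i$ and all $e_1,\dots,e_m\in Q$. Applying this once at each position yields $Ue=w(Ue,\dots,Ue)=W^me$. Since $|Q|\le d^r$ and $(d^r)!$ divides $m$, the permutation $W^m$ is the identity. All the $\Lambda_s$ therefore coincide. So $[a]$ is a function of $[a]'$ and is constant on $\beta$-classes. ∎

The last lemma of this section lets two vertices agree on how to lift a set from a smaller domain to a larger one. For a congruence $\alpha$, let $A^\alpha$ be the union of the $\alpha$-classes meeting $A$. For a closed set $S\subseteq D$ and $A\subseteq S'\subseteq S$, define

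$$
\operatorname{lift}_{S',S}(A)=\bigcup\{A^\alpha:\alpha\text{ is a congruence of }S,\ A^\alpha\cap S'=A\}.
$$

The intersection of this set with $S'$ is $A$.

**Lemma 3.4** *Let $x$ be settled, with support $R$, and let $R'$ be a class of a maximal congruence $\theta$ of $R$. Put $S_i=\operatorname{pr}_iR$ and $S_i'=\operatorname{pr}_iR'$, and let $A\subseteq S_i'$ and $B\subseteq S_j'$. The conditions $a_i\in A$ and $a_j\in B$ are equivalent on $R'$ if and only if the conditions $a_i\in\operatorname{lift}_{S_i',S_i}(A)$ and $a_j\in\operatorname{lift}_{S_j',S_j}(B)$ are equivalent on $R$.*

**Proof.** Sufficiency follows by restriction to $R'$. For necessity, let $Z=\{a\in R':a_i\in A\}$. Call a congruence $\alpha$ of $R$ *fitting* if $Z^\alpha\cap R'=Z$. Equivalently, $Z$ is a union of classes of $\alpha\wedge\theta$. By Lemma 3.3, joins of fitting congruences are fitting, so there is a largest one, $\alpha^*$.

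The kernel of $\operatorname{pr}_i$ is fitting. Hence $\alpha^*$ is the pullback of a congruence of $S_i$. If $\alpha$ is the pullback of a congruence $\bar\alpha$ of $S_i$, then $Z^\alpha=\{a\in R:a_i\in A^{\bar\alpha}\}$, and $\alpha$ is fitting exactly when $A^{\bar\alpha}\cap S_i'=A$. Therefore

$$
\{a\in R:a_i\in\operatorname{lift}_{S_i',S_i}(A)\}=Z^{\alpha^*}.
$$

The right side depends only on $Z$, so the pair $(j,B)$ gives the same set. ∎

## 4 Rounding theorems

We will prove the rounding theorem by taking limits along a sequence of supposed counterexamples. Fix a sequence of instances $I_1,I_2,\dots$, all of whose penalty functions have $\omega$ as a fractional polymorphism.

### 4.1 Views and labels

A *configuration* is a point together with a set of *discarded* constraints. It is *labelled* if any two of its vectors are equal or at distance one. The vectors are then called *labels*, and only their equalities matter.

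The *view* of a discarded constraint is a symbol $*$. The view of any other constraint $t$ consists of $f=f_t$, $x=x_t$, the distributions $y_i=y_{v_i}$, and all distances $\|\xi(v_i,A)-\xi(v_j,B)\|$. The possible views form a compact metric space, in which $*$ and the penalty value $\infty$ are treated as isolated. A view other than $*$ is *good* if

- **(G1)** $x$ gives no weight to forbidden tuples;
- **(G2)** $\operatorname{pr}_ix=y_i$ for all $i$;
- **(G3)** $\xi(v_i,A)=\xi(v_j,B)$ if and only if $\delta_x(i,A;j,B)=0$.

A probability law on views is *good* if almost every view is good or equals $*$.

A random configuration determines a law on views, by choosing a constraint independently according to the weights. A law $P$ is *attainable* if every weak neighbourhood of $P$ contains such a law on $I_n$ for infinitely many $n$. It is *attainable with labels* if labelled configurations suffice. We use two facts about these notions.

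Firstly, both sets of laws are weakly closed. Secondly, suppose that a randomized rule transforms configurations, and that the law of the new view of a constraint depends only on its old view. If this dependence is weakly continuous at $P$-almost every view, then the rule takes an attainable law $P$ to an attainable law. This is the continuous mapping theorem. For a law attainable with labels, continuity is needed only among labelled views, where the pattern of equal labels is locally constant.

Fix constants $K\ge1$ and $\gamma>0$. Let $\operatorname{cl}(y)$ be the smallest closed set containing the support of $y$. Define a potential on views by

$$
\Psi(*)=K,\qquad\Psi=x(f^\circ)+\gamma\sum_{i=1}^r|\operatorname{cl}(y_i)|\quad\text{otherwise}.
$$

It is bounded, nonnegative and lower semicontinuous. We write $\Psi(P)$ for its expectation under $P$.

**Lemma 4.1** *For every good attainable law there is a good law, attainable with labels, that differs from it only in the recorded distances.*

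**Proof.** Choose independent standard Gaussian vectors $G_1,\dots,G_L$ and independent uniform numbers $U_1,\dots,U_L\in[0,1)$. Give a vector $\xi$ the code $(\lfloor\langle G_l,\xi\rangle+U_l\rfloor)_{l\le L}$. Represent the codes that occur by the vertices of a regular simplex with unit edges.

Because of the uniform shifts, the law of the equality pattern within a view depends only on the distances in that view, and it does so continuously. For fixed $L$, the resulting law is therefore attainable with labels. Equal vectors always receive equal codes. Distinct vectors receive distinct codes with probability tending to one as $L\to\infty$. The limit law satisfies (G3). ∎

In a labelled configuration, put

$$
S_v=\{a\in D:\xi(v,\{a\})\ne\xi(v,\emptyset)\}.
$$

The *name* of a partition of $S_v$ is the set of labels of its blocks.

Consider a good labelled view, and let $R$ be the support of $x$. Then $S_{v_i}=\operatorname{pr}_iR$, and we regard partitions of $S_{v_i}$ as partitions of $R$ by pullback. By (G3), partitions of $S_{v_i}$ and $S_{v_j}$ have the same name exactly when they are the same partition of $R$. In that case equal labels denote the same block.

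### 4.2 The mixing step

**Lemma 4.2** *Let $P$ be good and attainable with labels. There is a good law $P'$, attainable with labels, such that $\Psi(P')\le\Psi(P)$ and $x$ is settled in almost every view other than $*$.*

**Proof.** Fix an integer $N\ge1$ and a threshold $\tau>0$. Choose $T$ uniformly in $\{0,\dots,N-1\}$. Let $g$ be the star product of $T$ independent samples from $\omega$, with the identity as the empty product, and let $M$ be its arity. Using the same $g$ throughout the instance, replace each $x_t$ by $g(x_t)$ and each $y_v$ by $g(y_v)$. Discarded constraints stay discarded.

*The new vectors.* Fix $v$ and $A$. Give $S_v^M$ the product measure obtained from the old $y_v$ conditioned on $S_v$, and let $\varphi$ be the indicator of $g^{-1}(A)$ on $S_v^M$. Let $\kappa$ be the join of all partitions $\alpha$ of $S_v$ with $\|\varphi-E_\alpha\varphi\|\le\tau$. The partition into singletons is always one of them.

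Reserve an orthogonal summand for each name. The new vector $\xi'(v,A)$ lies in the summand of the name of $\kappa$. It has one distinguished coordinate equal to $1$. For every box $C=B_1\times\dots\times B_M$ of blocks of $\kappa$, its coordinate indexed by the labels of $B_1,\dots,B_M$ is

$$
\Pr(C)^{1/2}\,\mathbb E[\varphi\mid C].
$$

Its norm is at most $\sqrt2$. If $S_v$ is empty, contains a value of probability zero, or has two subsets with the same label, put $\xi'(v,A)=0$ instead. These exceptions do not occur near a good view.

At a good view, let $\varphi_{i,A}\in L^2(x^M)$ be the indicator that coordinate $i$ of the value of $g$ lies in $A$. Write $\varphi=\varphi_{i,A}$ and $\psi=\varphi_{j,B}$, and let $\kappa,\kappa'$ be the partitions chosen for them, regarded as partitions of $R$. Then

$$
\delta_{g(x)}(i,A;j,B)=\|\varphi-\psi\|^2, \tag{8}
$$

and

$$
\|\xi'(v_i,A)-\xi'(v_j,B)\|^2=
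\begin{cases}
\|E_\kappa\varphi-E_{\kappa'}\psi\|^2&\text{if }\kappa=\kappa',\\
2+\|E_\kappa\varphi\|^2+\|E_{\kappa'}\psi\|^2&\text{otherwise}.
\end{cases} \tag{9}
$$

*Passage to the limit.* Draw the old view from $P$. If it is $*$, put $Z_N=*$. Otherwise let $Z_N$ record

- the old view, the set $R$, and $\rho=\max_{\alpha,\beta}\rho_x(\alpha,\beta)$;
- the distribution $g(x)$;
- all inner products of the functions $E_\alpha\varphi_{i,A}$.

Here $\alpha$ and $\beta$ range over all partitions of $R$. These data lie in a compact space that does not depend on $N$. Along a subsequence, $Z_N$ converges in law to some $Z$. The joint law of the old view, $R$ and $\rho$ does not depend on $N$, so $\rho<1$ almost surely in $Z$ as well.

By (9), the new view is a function $V_\tau(Z_N)$ of the recorded data. Both this function and the rule at good views are continuous, except where some norm $\|\varphi_{i,A}-E_\alpha\varphi_{i,A}\|$ equals $\tau$. Exclude the countably many $\tau$ for which this has positive probability under some $Z_N$ or under $Z$. Then the law of $V_\tau(Z_N)$ is attainable. Letting $N\to\infty$ shows that the law of $V_\tau(Z)$ is attainable. Letting $\tau\to0$ shows the same for $V_0(Z)$.

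*Properties of the limit.* Conditions (G1) and (G2) hold for every $N$ and are closed, so they hold for $V_0(Z)$. By (3), a step of the chain does not increase the expected cost. It also does not enlarge $\operatorname{cl}(y_i)$. By lower semicontinuity, the expected potential of $V_0(Z)$ is at most $\Psi(P)$.

On the event that the view is not $*$, the law of $g(x)$ is an average over $N$ consecutive times of the chain. One further step changes it by at most $2/N$ in total variation. The transitions are continuous, so the limit measure is stationary. By Lemma 3.2, the new $x$ is almost surely settled.

It remains to verify (G3). Norms below mean the values recorded in $Z$. Non-strict inequalities between recorded quantities pass to the limit; this applies in particular to (4). For each $\varphi$, the partitions $\alpha$ with $\|\varphi-E_\alpha\varphi\|=0$ are therefore closed under joins. Thus in $V_0(Z)$, $\kappa$ is the coarsest partition of $S_{v_i}$ with $\|\varphi-E_\kappa\varphi\|=0$. The corresponding statement holds for $\kappa'$ and $\psi$.

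If the distance (9) is zero, the triangle inequality gives $\|\varphi-\psi\|=0$. Conversely, suppose that $\|\varphi-\psi\|=0$. Then

$$
\|\varphi-E_{\kappa'}\varphi\|\le\|\varphi-\psi\|+\|\psi-E_{\kappa'}\psi\|=0,
$$

and (4) gives $\|\varphi-E_{\kappa\vee\kappa'}\varphi\|=0$. The partition $\kappa\vee\kappa'$ coarsens $\kappa$, so it comes from a partition of $S_{v_i}$. It therefore equals $\kappa$. By symmetry it equals $\kappa'$. Hence $\kappa=\kappa'$, and (9) vanishes.

Together with (8), this proves (G3). An application of Lemma 4.1 completes the proof. ∎

### 4.3 The conditioning step

Put $b=rd^d$. This bounds the number of partitions of the sets $S_{v_1},\dots,S_{v_r}$ in one view.

**Lemma 4.3** *Let $P$ be good and attainable with labels, and suppose that $x$ is settled in almost every view other than $*$. Let $q$ be the probability that the view is not $*$ and some $y_i$ is not a point mass. For every $0<p\le1/(2b)$ there is a good law $P'$, attainable with labels, such that*

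$$
\Psi(P')\le\Psi(P)+Kb^2p^2-\gamma qp/2.
$$

**Proof.** If $S_v$ is closed, say that $v$ *carries* the names of the maximal congruences of $S_v$. Otherwise it carries no name. Activate each name independently with probability $p$. Give each label an independent exponential random variable of mean one, called its clock.

A vertex carrying exactly one active name selects a class $S_v'$ of the corresponding congruence. It takes the class that minimizes the clock of its label divided by its $y_v$-probability. Each class is thereby selected with its $y_v$-probability. The vertex conditions $y_v$ on $S_v'$ and sets

$$
\xi'(v,A)=\xi\big(v,\operatorname{lift}_{S_v',S_v}(A\cap S_v')\big).
$$

All other vertices keep their data.

Discard every constraint whose vertices together carry two or more distinct active names. If they carry exactly one, condition $x_t$ on $a_i\in S'_{v_i}$, where $i$ is the first position carrying that name. Whenever an instruction is undefined or ambiguous, leave the data concerned unchanged.

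This last case does not occur near a good view. There the names are locally constant, the classes have positive probability, and ties between the ratios have probability zero. The rule is therefore weakly continuous at good views, and the image $P'$ of $P$ is attainable with labels.

Consider a good view with $x$ settled and exactly one active name. The positions carrying this name define the same maximal congruence $\theta$ of $R$, with the same labels and class probabilities. They all select the same class $R'$ of $\theta$, and they do so with probability $x(R')$. The new distribution is $x$ conditioned on $R'$. Thus (G1) is preserved, and the expected value of $x(f^\circ)$ is unchanged.

Condition (G2) is immediate at positions carrying the name. Let $j$ be any other position. The kernel of $\operatorname{pr}_j$ is not contained in $\theta$, since otherwise $\theta$ would give a maximal congruence of $S_{v_j}$ with the active name. By (S2), conditioning on $R'$ does not change the distribution of $a_j$. So (G2) holds at $j$ too, and $\operatorname{pr}_jR'=S_{v_j}$. At such a position the lift is the identity. Condition (G3) for the new view now follows from Lemma 3.4 and (G3) for the old view.

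At a position carrying the active name, the new support is a proper closed subset of the old one. In this case the expected potential falls by at least $\gamma$.

If some $y_i$ is not a point mass, the view carries at least one name. Exactly one of its names is then active with probability at least $p(1-p)^b\ge p/2$. A view is newly discarded with probability at most $b^2p^2$, which raises its potential by at most $K$. A view with no active name is unchanged. The inequality follows. ∎

### 4.4 From points to assignments

The two steps together give the central result.

**Theorem 4.1** *Let $\omega$ be as in Section 3. For every $\eta>0$ there is an $\varepsilon>0$, depending only on $\eta$, $d$, $r$ and $\omega$, with the following property. Suppose that $\omega$ is a fractional polymorphism of all penalty functions of an instance, and that $z$ is a point with $\operatorname{err}(z)\le\varepsilon$. Then some assignment $\sigma$ satisfies*

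$$
\operatorname{viol}(\sigma)\le\eta,\qquad\operatorname{cost}(\sigma)\le\operatorname{cost}(z)+\eta. \tag{10}
$$

**Proof.** Suppose that this fails for some $\eta\in(0,1)$. Take counterexamples $I_n$ with points $z_n$ of error at most $1/n$. Passing to a subsequence, assume that the laws of their views converge and that $\operatorname{cost}(z_n)\to c$. Since the errors tend to zero, the limit law is good.

Put $K=2/\eta$ and $\gamma=\eta/(4rd)$. Let $\Psi^*$ be the infimum of the potential over all good laws attainable with labels. Lemma 4.1 gives $\Psi^*\le c+\eta/4$.

For small $p>0$, choose such a law with potential at most $\Psi^*+p^2$. Apply Lemma 4.2 and call the result $P$. Applying Lemma 4.3 to $P$ gives

$$
\Psi^*\le\Psi^*+p^2+Kb^2p^2-\gamma qp/2.
$$

Hence $q\le2(1+Kb^2)p/\gamma$. By taking $p$ small enough, we ensure that

$$
\Psi(P)+Kq\le c+\eta/2.
$$

Take random configurations, on a subsequence of the instances, whose view laws converge to $P$. Assign to each vertex a most likely value of $y_v$. Apart from its weight, a constraint contributes at most $K$ to $\operatorname{cost}+K\operatorname{viol}$. Now consider a good view in which every $y_i$ is a point mass. There $x$ is a point mass on an allowed tuple. At all sufficiently close views the assignment selects that tuple, and the contribution tends to $x(f^\circ)\le\Psi$. Since $\Psi(*)=K$, we conclude that

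$$
\limsup\ \mathbb E\big[\operatorname{cost}(\sigma)+K\operatorname{viol}(\sigma)\big]\le\Psi(P)+Kq\le c+\eta/2.
$$

For some $n$ there is therefore an assignment of $I_n$ with

$$
\operatorname{cost}(\sigma)+K\operatorname{viol}(\sigma)\le\operatorname{cost}(z_n)+\eta\le2.
$$

It satisfies (10), a contradiction. ∎

**Theorem 4.2** *Let $\Gamma$ satisfy the bounded width condition. For every $\eta>0$ there is an $\varepsilon>0$ such that, for every instance over $\Gamma$ and every point $z$ with $\operatorname{err}(z)\le\varepsilon$, some assignment satisfies (10).*

**Proof.** Take $D'$ and the unary fractional polymorphism of Theorem 2.1(a). For an operation $e$ in its support, replace $x_t$ by $e(x_t)$, $y_v$ by $e(y_v)$, and $\xi(v,A)$ by $\xi(v,e^{-1}(A))$. This gives a point over $D'$ whose error is no larger. By (3), some $e$ increases the cost by at most $\operatorname{err}(z)$; this term accounts for forbidden tuples that become allowed.

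Choose $m\ge3$ divisible by $(d^r)!$, and take the $m$-ary fractional polymorphism on $D'$ from Theorem 2.1(a). Inequality (3) is preserved when a penalty function is multiplied by $\lambda\in[0,1]$. Now apply Theorem 4.1 with $\eta/2$, and require also $\varepsilon\le\eta/2$. ∎

In terms of the finite penalties of [8], this reads as follows. Let $\mathrm{IP}_K$ be the minimum of $\operatorname{cost}+K\operatorname{viol}$ over assignments, and let $\mathrm{SDP}_K$ be the minimum of $\operatorname{cost}+K\operatorname{err}$ over points.

**Corollary 4.1** *Let $\Gamma$ satisfy the bounded width condition. For all $K,\eta>0$ there is a $K'$ such that every instance over $\Gamma$ satisfies*

$$
\mathrm{IP}_K-\eta\le\mathrm{SDP}_{K'}\le\mathrm{IP}_{K'}.
$$

**Proof.** The second inequality holds because assignments give points. For the first, take $\varepsilon$ from Theorem 4.2 for $\eta/(K+1)$, and put $K'=(K+1)/\varepsilon$. A point of error at most $\varepsilon$ has cost at least $\mathrm{IP}_K-\eta$. Any other point has $K'\operatorname{err}\ge K+1\ge\mathrm{IP}_K$. ∎

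## 5 Algorithmic Results

Theorem 4.2 asserts only that a good assignment exists. To find one we use the variable folding method of Raghavendra and Steurer [13].

**Theorem 5.1** *Every language satisfying the bounded width condition has a deterministic robust algorithm.*

**Proof.** Let $H(\varepsilon)$ be the infimum of the $\eta$ for which (10) can be achieved for all instances over $\Gamma$ and all points of error at most $\varepsilon$. This function is nondecreasing, and it tends to zero with $\varepsilon$ by Theorem 4.2. Implicit constants below depend only on $\Gamma$.

If $\varepsilon$ is smaller than every weight, an assignment with violation at most $\varepsilon$ violates nothing, and we use Theorem 2.1(b). In all other cases the input has length at least $\log_2(1/\varepsilon)$.

Minimize $\operatorname{cost}(z)+\lceil\varepsilon^{-1/2}\rceil\operatorname{err}(z)$ over points whose vectors have norm at most one. This is a convex piecewise linear function on a product of simplices and the set of positive semidefinite matrices with diagonal at most one. The ellipsoid method, followed by an approximate Cholesky factorization, finds a point within $\varepsilon$ of the minimum in polynomial time. For every $\sigma$ with $\operatorname{viol}(\sigma)\le\varepsilon$, this point satisfies

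$$
\operatorname{cost}(z)\le\operatorname{cost}(\sigma)+O(\sqrt\varepsilon),\qquad\operatorname{err}(z)=O(\sqrt\varepsilon).
$$

Let $\Pi$ be a matrix with $k$ rows whose entries are four-wise independent and uniform in $\{\pm k^{-1/2}\}$. For any vector $u$, the variable $\|\Pi u\|^2$ has mean $\|u\|^2$ and variance at most $2\|u\|^4/k$. Replace each vector $\xi$ by $\Pi\xi$, or by zero if $\|\Pi\xi\|>2$. The latter event has probability at most $1/k$. Round the coordinates towards zero to multiples of $1/k$, and replace each $y_v$ by a nearest distribution with denominator $k$. The cost is unchanged, and the expected error increases by $O(k^{-1/2})$.

Merge vertices that now have identical data. The modified point is a point of the merged instance. That instance has at most $n_k=(k+1)^d(4k+1)^{k2^d}$ vertices. For some $\Pi$, it has an assignment satisfying (10) with

$$
\eta=H\big(O(\sqrt\varepsilon+k^{-1/2})\big).
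$$

Choose $k$ as large as possible subject to $d^{n_k}\le\log_2(1/\varepsilon)$, and take $k=1$ if there is no such integer. Then $k\to\infty$ as $\varepsilon\to0$. A four-wise independent sample space of polynomial size exists, so we can enumerate all its matrices and all assignments of the merged instances in polynomial time. Return the assignment $\sigma^*$ that minimizes

$$
\max\{\operatorname{viol}(\sigma^*),\ \operatorname{cost}(\sigma^*)-\operatorname{cost}(z)\}.
$$

It satisfies (1) with $h(\varepsilon)=\eta+O(\sqrt\varepsilon)$ for $\varepsilon>0$. ∎

For the converse we use a theorem of Dalmau and Krokhin [5], together with the characterization of bounded width by WNUs [9, 15]. Let $\Delta$ be a finite set of relations that, for some $m\ge3$, is not preserved by any $m$-ary WNU. Then, unless P = NP, there is no polynomial-time algorithm that, on every $(1-\varepsilon)$-satisfiable instance over $\Delta$, violates weight at most $h(\varepsilon)$, where $\lim_{\varepsilon\to0}h(\varepsilon)=h(0)=0$.

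**Theorem 5.2** *Assume P $\ne$ NP. A language has a robust algorithm if and only if it satisfies the bounded width condition.*

**Proof.** One direction is Theorem 5.1. For the other, suppose that $\operatorname{supp}(\Gamma)$ contains no WNU of some arity $m\ge3$. For each of the finitely many $m$-ary WNUs on $D$, Theorem 2.1(c) gives a relation that it does not preserve. Let $\Delta$ consist of these relations, which are necessarily nonempty.

Each member of $\Delta$ is the set of cheapest violation-free assignments of a fixed instance over $\Gamma$, which we call its gadget. For the allowed tuples of $f$, the gadget is the single constraint $0\cdot f$. Since there are finitely many gadgets, there is a $c>0$ with two properties. All weights in gadgets are at least $c$. Every violation-free assignment of a gadget that is not cheapest exceeds the minimum cost by at least $c$.

Given an instance over $\Delta$, replace each constraint by its gadget, scaled by the weight of the constraint. Let $c_0$ be the weighted sum of the minimum costs of these gadgets. An assignment violating weight at most $\varepsilon$ in the original instance has violation at most $\varepsilon$ and cost at most $c_0+\varepsilon$ in the new one.

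Suppose that $\Gamma$ has a robust algorithm; we may take its function $h$ to be nondecreasing. Its output has violation at most $h(\varepsilon)$ and cost at most $c_0+\varepsilon+h(\varepsilon)$. The gadgets containing a violation have total weight at most $h(\varepsilon)/c$, and their minimum costs are at most one. Among the other gadgets, those not assigned optimally therefore have total weight at most

$$
\big(\varepsilon+h(\varepsilon)+h(\varepsilon)/c\big)/c.
$$

So the output violates weight $O(\varepsilon+h(\varepsilon))$ in the instance over $\Delta$.

The value of $\varepsilon$ need not be known. We try $0$ and the powers of $1/2$ down to the smallest weight, and keep the best result. This gives an algorithm for $\Delta$ of the kind excluded above. ∎

Theorems 2.1(d) and 5.1 also give a dichotomy for the setting of [8], where vertex penalties are unrestricted.

**Corollary 5.1** *If a language contains all $\{0,1\}$-valued vertex penalties, then either exact optimization over it is NP-hard or it has a robust algorithm.*

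## 6 Concluding Remarks

For a fixed finite language, and assuming P $\ne$ NP, one semidefinite relaxation yields a robust algorithm whenever any robust algorithm exists. The relaxation uses only the two-part splits of the domains on which the inequalities of [8] are built.

The results have two limitations. Firstly, the constants depend on the language, and hence on the domain size. General frequency assignment constraints include graph colouring and lie on the hard side of the classification. Secondly, the compactness argument gives no explicit function $h$. For languages without costs, Barto and Kozik [1] obtain $h(\varepsilon)=O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ with a randomized algorithm. We do not know whether a comparable rate holds in the presence of costs.
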